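# The Maximal Benefit of Delays in Asynchronous Federated Learning with Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Asynchronous Federated Learning (AFL), a client receives new parameters as soon as its upload arrives. Hao et al. observed that, under one aggregation rule, shortening the delay of a client can make training worse. This paper shows that the effect persists under the best possible rule and determines how large it can be. For smooth and strongly convex losses with constant round-trip times, an accelerated rule is proposed and lower bounds for all randomized rules are constructed. Together they give the exact supremum of the factor by which additional delays can raise the optimal convergence rate. It is an explicit function of the weighted condition number of the slowest client, decreasing from $2$ to $2/\sqrt3$, and download failures at one client suffice to approach it. Slow computing can help as well: for every condition number above one, two equally weighted clients with round-trip times $(26,26)$ admit a strictly better rate than two with $(25,26)$. Both effects occur under every positive bound on data heterogeneity and disappear when the bound is zero.**

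***Index Terms*—Asynchronous Federated Learning, data heterogeneity, lower bounds, timing anomaly**

## I. Introduction

Federated learning trains one model on data that remain on edge devices. These devices differ in their data, processors and links, so their results reach the center at different times. A common design keeps all of them busy: the center aggregates whatever has arrived and immediately returns new parameters to the senders.

Hao et al. [1] analyze this protocol and identify three causes of delay: slow computing, download failures and upload failures. They bound the loss of two aggregation rules, AUDG, which applies each delayed gradient once, and PSURDG, which reuses it. One of their main findings is that a longer delay at one client can improve AUDG. Their evidence consists of an upper bound and of simulations, in which the effect appears for identical local data and vanishes for heterogeneous data. Their bound for PSURDG is monotone in every delay.

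This suggests that the effect is a defect of AUDG which better aggregation removes. Upper bounds alone cannot decide this question. It requires comparing one rule in the slower system with all rules in the faster system, with no constant factor lost in the exponent. The contributions of this paper are the following.

- The optimal linear rate is placed between the roots of two explicit equations. The bound that limits the rate remains valid under arbitrary additional delays. If the clients share a minimizer, such delays never help (Theorem 1).
- With heterogeneous data, the largest benefit of additional delays is determined exactly, for every value of the weighted condition number of the slowest client (Theorem 2). This is the main result.
- The effect is shown to occur without any transmission failure. Making one of two clients slightly faster lowers the optimal rate for every condition number above one (Theorem 3).

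## II. Related Work

Gradient reuse goes back to the incremental aggregated gradient method, which converges linearly under bounded delays [2]. It is therefore known that, in this case, the non-vanishing terms in the bounds of [1] can be avoided. Mishchenko et al. [3] prove linear convergence in the number of epochs, each of which requires fresh information from every client. These results concern particular methods.

Lower bounds are available for delayed gradients [4], for general dependency graphs [5] and for workers with unequal computing times [6]. Tyurin [7] shows that, with stochastic gradients, similarity of the local losses does not remove the cost of heterogeneity. All of these bounds hold up to constant or logarithmic factors, so they cannot detect an effect of size at most two.

Exact constants are known for a single smooth strongly convex function. The triple momentum method [8] and its refinement ITEM [9] attain the rate in the lower bound of Drori and Taylor [10]. Upadhyaya et al. [11] give an optimal method for composite problems. The tools below build on this work. Lemma 1 combines the inequalities behind ITEM with a quadratic model shared by all clients. Lemma 2 adapts the smoothed chains of [10] to overlapping computations, and handles randomization by hiding directions as in [5]. Serving a fast client between queries to a slow one is the idea of gradient sliding [12].

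Related anomalies are classical elsewhere. Shorter tasks can lengthen a list schedule [13], and waiting can reduce the age of information [14]. To our knowledge, no such anomaly has been established for the optimal convergence rate of distributed optimization.

## III. The System Model of Asynchronous Federated Learning with Additional Delays

### A. The System Model

There are $N$ clients with weights $\lambda_i>0$ summing to one. The center minimizes $f=\sum_i\lambda_if_i$. The minimizers of $f$ and $f_i$ are $w^*$ and $w_i^*$. The parameter space is $\ell_2$, so the rates are dimension-free.

**Assumption 1** (Smoothness and Convexity): Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.

**Assumption 2** (Bounded Heterogeneity and Initial Distance): $\|w_i^*-w^*\|\le\phi$ for all $i$, and $\|w^*\|\le R$, where $R>0$.

These assumptions come from [1], whose further bounds on iterates and gradients are not imposed.

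A *job* is an interval $[a,b)$ with integers $0\le a<b$. At time $a$ a client downloads a point, and at time $b$ the center receives the local loss and gradient at that point. A *schedule* $S$ gives each client a sequence of disjoint jobs. A client is *busy* at $t$ if one of its jobs contains $t$, and *idle* otherwise.

A *rule* chooses the points downloaded at time $t$, and an estimate $w^t$, from the answers received up to and including time $t$. It may know $S$ and all constants, use randomness, and send different points to different clients.

**Definition 1.** The minimax error and the optimal rate of $S$ are
$$
\mathcal E_T(S)=\inf_{\text{rule}}\ \sup_{f_1,\dots,f_N}E\|w^T-w^*\|^2,\qquad
\Lambda(S)=\liminf_{T\to\infty}\frac{-\log\mathcal E_T(S)}{2T}.
$$

By Assumption 1, measuring the error by $f(w^T)-f(w^*)$ gives the same rate.

**Definition 2.** In the *prompt schedule* $P=P(\tau_1,\dots,\tau_N)$, client $i$ has the jobs $[k\tau_i,(k+1)\tau_i)$, $k\ge0$. A *slowdown* of $P$ is any schedule in which every job of client $i$ lasts at least $\tau_i$.

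The prompt schedule is the protocol of [1] with constant round-trip times. Slow computing and upload failures lengthen jobs, while download failures insert idle periods. All three produce slowdowns.

### B. The Profile of the Analysis and Notations

Section IV constructs a rule and a family of hard instances, and Section V uses them to compare schedules. Throughout, write
$$
f_i=\frac\mu2\|\cdot\|^2+(L-\mu)h_i,\qquad \sigma=\frac1{\kappa-1},\qquad g_i^*=-\nabla h_i(w^*).
$$
Then $h_i$ is convex and $1$-smooth, and $\sum_i\lambda_ig_i^*=\sigma w^*$. For $x>0$, put $\rho=e^{-x}$, $r=\rho^2$ and
$$
\Phi(x)=\frac{(1-\rho)^2}{\rho(2-\rho)}=\frac{2/\rho-3+r}{4-r},\qquad
\tilde\Phi(x)=\frac{1/r-2+r}{4-r}.
$$
Both functions increase from $0$ to $\infty$, because
$$
\frac{\Phi}{1+\Phi}=(1-\rho)^2,\qquad \frac{\tilde\Phi}{1+\tilde\Phi}=\frac{(1-r)^2}{1+2r}. \tag{1}
$$

**Table I: Further Notations**

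| Notation | Definition |
|---|---|
| $x_1$ | $\Phi^{-1}(\sigma)=-\log(1-\kappa^{-1/2})$ |
| $\lambda_s$ | The weight of a client with the largest $\tau_i$ |
| $\sigma_s$ | $\sigma/\lambda_s$ |
| $\kappa_s$ | The weighted condition number $1+\lambda_s(\kappa-1)=1+1/\sigma_s$ |
| $v_{\ge t}$, $v_{<t}$ | The restrictions of a sequence $(v_0,v_1,\dots)$ to these coordinates |

## IV. The Optimal Rate with Delayed Gradients

### A. An Accelerated Aggregation Rule and Its Convergence Analysis

Each client carries a positive *level*. A job raises the level from $B$ to a prescribed $A\ge B$ when it ends. Given numbers $\nu_t>0$, the *cost* of client $i$ at time $t$ is
$$
C_i(t)=\begin{cases}\dfrac{\nu_t/B+A/\nu_t-3+B/A}{4-B/A}&\text{if it is busy},\\[3mm]
\dfrac{\nu_t/B+B/\nu_t-2}{4}&\text{if it is idle at level }B.\end{cases} \tag{2}
$$
For a job with $A/B=e^{2x}$, it follows that
$$
C_i(t)=\Phi(x)\ \text{ if }\nu_t=\sqrt{AB},\qquad C_i(t)\le\tilde\Phi(x)\ \text{ if }B\le\nu_t\le A. \tag{3}
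$$

The center estimates $\xi^*=(w^*,g_1^*,\dots,g_N^*)$ within the space $\Xi$ of all $\xi=(w,g_1,\dots,g_N)$ satisfying $\sum_i\lambda_ig_i=\sigma w$. With the levels at time $t$, define
$$
Q_t(\xi)=\sum_i\lambda_iB_i\langle g_i,w+g_i\rangle-\sum_{i\text{ busy}}\frac{\lambda_i}{4A_i}\|(A_i-B_i)w-B_ig_i\|^2 .
$$
For each client, the center stores $V_i=Y'-\nabla h_i(Y')$, where $Y'$ is the point of its last completed job. For a current job with point $Y$ and answer $G=-\nabla h_i(Y)$, put
$$
z_i(\xi)=AY-BV_i-(A-B)w+Bg_i,\qquad z_i^+(\xi)=z_i(\xi)-2A(g_i-G).
$$
Let $t_0$ be the first time by which every client has reported.

**Algorithm 1** *Accelerated ServerAggregation*

1. Send the point $0$ at all times up to and including $t_0$. Set $\mathcal Q=Q_{t_0}$.
2. At each time $t>t_0$:
   - For each job that ends, add $\lambda_i\|z_i^+\|^2/(4A)$ to the function $\mathcal Q$, and then update $V_i$.
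   - Let $\hat\xi=(w^t,\hat g_1,\dots,\hat g_N)$ minimize $\mathcal Q$ on $\Xi$.
   - For each job that starts, send $Y=\big((A-B)w^t+B(V_i-\hat g_i)\big)/A$ and subtract $\lambda_i\|z_i\|^2/(4A)$ from $\mathcal Q$.

Like PSURDG, this rule stores $O(N)$ vectors.

**Lemma 1** (The Convergence of Algorithm 1). If $\sum_i\lambda_iC_i(t)\le\sigma'<\sigma$ for all $t\ge t_0$, then $\|w^t-w^*\|^2\le M/\nu_t$ for $t>t_0$, where $M$ depends neither on $t$ nor on the losses.

*Proof:* Add $\nu_t\langle w,\sigma w-\sum_i\lambda_ig_i\rangle$, which vanishes on $\Xi$, to $Q_t$. A busy client with $r=B/A$ then contributes $\lambda_i$ times
$$
\frac{B(4-r)}4\|g_i\|^2+\Big(\frac{B(3-r)}2-\nu_t\Big)\langle g_i,w\rangle-\frac{A(1-r)^2}4\|w\|^2 .
$$
Since $r(3-r)^2+(4-r)(1-r)^2=4$, the minimum over $g_i$ is $-\nu_tC_i(t)\|w\|^2$. The same holds for an idle client, whose term is $B\|g_i\|^2+(B-\nu_t)\langle g_i,w\rangle$. Hence
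$$
Q_t(\xi)\ge(\sigma-\sigma')\nu_t\|w\|^2\quad\text{on }\Xi. \tag{4}
$$
The coefficients of $\|g_i\|^2$ are positive, so $Q_t$ is positive definite on $\Xi$.

The quadratic part of $(\|z_i^+\|^2-\|z_i\|^2)/(4A)$ is $(A-B)\langle g_i,w+g_i\rangle$. Thus $\mathcal Q$ has quadratic part $Q_t$ after step $t$. The choice of $Y$ gives $z_i(\hat\xi)=0$, so the subtractions change neither the value nor the gradient of $\mathcal Q$ at $\hat\xi$. Arrivals only add squares. By induction, the minimizer exists, and after step $t$,
$$
\mathcal Q(\xi)=\mathcal Q(\hat\xi)+Q_t(\xi-\hat\xi)\ \text{ on }\Xi,\qquad \mathcal Q(\hat\xi)\ge0. \tag{5}
$$

For any point $Y$, let $G=-\nabla h_i(Y)$, $V=Y+G$, $u=g_i^*-G$ and
$$
D_i(Y)=h_i(Y)-h_i(w^*)+\langle g_i^*,Y-w^*\rangle-\tfrac12\|u\|^2 .
$$
The standard inequality $h_i(Y')\ge h_i(Y)-\langle G,Y'-Y\rangle+\frac12\|G-G'\|^2$ is equivalent to
$$
D_i(Y)-D_i(Y')\le\langle u,V-V'\rangle. \tag{6}
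$$
Taking $Y=w^*$ shows that $D_i\ge0$. When a job with point $Y$ ends, add (6) for the previous point $Y'$, with weight $B$, to (6) for $Y'=w^*$, with weight $A-B$. This gives
$$
AD_i(Y)-BD_i(Y')\le\langle u,z_i(\xi^*)-Au\rangle=\frac{\|z_i(\xi^*)\|^2-\|z_i^+(\xi^*)\|^2}{4A}.
$$
Therefore the potential
$$
\mathcal Q(\xi^*)+\sum_i\lambda_iB_iD_i(Y_i')+\sum_{i\text{ busy}}\frac{\lambda_i}{4A_i}\|z_i(\xi^*)\|^2
$$
does not increase when a job ends. It is unchanged when a job starts. At $t_0$ it is bounded uniformly over the losses, because $\|w^*\|\le R$ and $\|\nabla f_i(w^*)\|\le L\phi$. So $\mathcal Q(\xi^*)$ stays bounded, and (4) and (5) prove the lemma. ∎

### B. The Construction of Hard Instances

In the hard instances, coordinate $t$ of the minimizer stays hidden until time $t+1$. The next definition describes gradients that a client can have at the minimizer without revealing coordinates early.

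**Definition 3.** Fix $w\in\ell_2$ and a client with jobs $[a_k,b_k)$. A vector $g\in\ell_2$ with infinite support is *admissible* if there are vectors $p_k$, equal to $g$ on $t<a_k$ and to $0$ on $t\ge b_k$, such that for all $k$,
$$
\langle p_k-g,w+g\rangle\ge d_k:=\sum_{m\ge k}\max(c_m,0),\qquad c_m:=\langle p_m-g,p_m\rangle. \tag{7}
$$

**Lemma 2** (The Lower Bound for All Rules). Let $g_i$ be admissible for client $i$, with $\sum_i\lambda_ig_i=\sigma'w$ and $\sigma'>\sigma$. If $\phi>0$, or if all $g_i$ are equal, then $\mathcal E_T(S)\ge c\|w_{\ge T}\|^2$ for some $c>0$ and all $T$.

*Proof:* *Normalization.* By (7), $\langle p_k-g,w\rangle\ge\|p_k-g\|^2>0$. Multiply all $g_i$ and $p_k$ by $\gamma=\sigma/\sigma'$. Then $d_k$ is multiplied by $\gamma^2$, while the left side of (7) becomes
$$
\gamma^2\langle p_k-g,w+g\rangle+\gamma(1-\gamma)\langle p_k-g,w\rangle .
$$
So we may assume that $\sum_i\lambda_ig_i=\sigma w$ and that (7) is strict. Scaling all vectors by a factor independent of $T$, we may also assume $\|w\|\le R$ and $\|w-g_i/\sigma\|\le\phi$.

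*The losses.* Fix $T$ with $w_{\ge T}\ne0$. For $t<T$ let $E_t$ be the $t$-th coordinate axis. Let $E_T$ be spanned by $w_{\ge T}$ and all $(g_i)_{\ge T}$, and put $E=E_0\oplus\dots\oplus E_T$.

Consider a client that completes $J$ jobs by time $T$. Put $p_{J+1}=g$, $\delta_{J+1}=0$ and $\delta_k=d_k+(J+1-k)\eta$ for $1\le k\le J$. Choose $\eta>0$ so small that $\delta_k\le\langle p_k-g,w+g\rangle$. On $E$ define
$$
\Psi_k(z)=\max_{m\le k}\{\delta_m-\langle p_m,z\rangle\},\qquad
H_k(v)=\min_z\Big\{\Psi_k(z)+\tfrac12\|v-z\|^2\Big\}.
$$
Each $H_k$ is convex and $1$-smooth. Its gradient is $v-z$, where the minimizing $z$ is characterized by $v-z\in\partial\Psi_k(z)$. Put $H=H_{J+1}$. The last affine piece is maximal at $w+g$, so $\nabla H(w)=-g$.

For $k\le J$, the minimizing point for $H_k(v)$ is $z=v+\sum_{m\le k}\alpha_mp_m$ with convex weights $\alpha_m$. Let $l>k$. The vector $p_l-p_k$ vanishes before $a_k$, so it is orthogonal to $p_m$ for $m<k$. Also $\langle p_l-p_k,p_k\rangle=-c_k$. Hence piece $k$ exceeds piece $l$ at $z$ by
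$$
\delta_k-\delta_l-\alpha_kc_k+\langle p_l-p_k,v\rangle\ \ge\ \eta-\|p_l-p_k\|\,\|v_{\ge a_k}\| .
$$
If this is nonnegative for all $l>k$, then $z$ is also the minimizing point for $H(v)$. So there is $\varepsilon\in(0,\frac12\|w_{\ge T}\|)$, common to all clients, such that
$$
\|v_{\ge a_k}\|\le\varepsilon\ \Longrightarrow\ H(v)=H_k(v),\quad\nabla H(v)=\nabla H_k(v). \tag{8}
$$

For a linear isometry $U:E\to\ell_2$, give each client the function $h_i=H\circ U^*$ built from its own $H$. Then $\nabla f_i(Uw)=\mu U(w-g_i/\sigma)$. Thus $w^*=Uw$, and strong convexity gives Assumption 2.

*The choice of $U$.* Fix a rule. Consider the modified run in which the $k$-th job of each client is answered using $H_k$ in place of $H$. This answer involves $U$ only on $E_0,\dots,E_{b_k-1}$. So the finitely many points and estimates produced up to time $t$ involve $U$ only on $E_0,\dots,E_{t-1}$.

Define $U$ on $E_0,\dots,E_T$ in turn, mapping orthonormal bases to unused coordinate vectors. The coordinates of a random element of $\ell_2$ tend to zero in probability. We can therefore choose $UE_t$ so that, with probability at least $1-\frac1{2(T+1)}$, everything produced up to time $t$ has a projection on $UE_t$ of norm at most $\varepsilon/\sqrt{T+1}$.

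With probability at least $\frac12$, all these events occur. Then (8) shows by induction that the true and modified runs coincide, and $\|w^T-Uw\|\ge\frac12\|w_{\ge T}\|$. ∎

**Lemma 3** (Three Admissible Vectors).

(a) If $w_t=e^{-\theta t}$ with $\theta>0$ and all jobs last at least $\tau$, then $g=\Phi(\theta\tau)w$ is admissible.

(b) Let the jobs be consecutive intervals of length $\tau$ covering $[a_1,\infty)$. Let $w\ne0$ be nonnegative, with $w_{t+\tau}=\rho w_t$, $0<\rho<1$ and $r=\rho^2$. Let $\tilde w$ be $w$ with its coordinates reversed within each job, and suppose that $\tilde w\ge\rho w$ on every job. Then $g$ is admissible if, on $t\ge a_1$,
$$
g=\frac{2\tilde w/\rho-(3-r)w}{4-r}. \tag{9}
$$

(c) A vector $g$ with infinite support is admissible if every closed interval $[a_k,b_k]$ contains a time $t$ with $\langle g_{\ge t},w+g\rangle\le0$.

*Proof:* (a) Write $\rho=e^{-\theta\tau}$, $\Phi=\Phi(\theta\tau)$, $\gamma=\frac{1-\rho}{2-\rho}$ and $W=\|w_{\ge a_k}\|^2$. Take $p_k=g+\gamma w$ on $[a_k,a_k+\tau)$, and $p_k=0$ afterwards. The left side of (7) is $(1+\Phi)\big(\gamma(1-\rho^2)-\Phi\rho^2\big)W$, and $d_k\le\gamma(\gamma+\Phi)W$. Both expressions equal $\gamma^2W/\rho$.

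(b) On job $k$, take $p_k=g+u$ with $(4-r)u=(2-r)w-\rho\tilde w$. On this job,
$$
(4-r)p_k=\frac{2-r}\rho\tilde w-w,\qquad (4-r)(w+g)=w+\frac2\rho\tilde w .
$$
Take all inner products over this job only, and put $W=\|w\|^2=\|\tilde w\|^2$ and $X=\langle w,\tilde w\rangle$. Expanding gives
$$
c_k=\big\langle(1-r)u-rg,\ w+g\big\rangle=\frac{2-r}{(4-r)^2}\Big[\Big(\beta+\frac1\beta\Big)X-2W\Big],\qquad\beta=\frac{2-r}\rho. \tag{10}
$$
By symmetry, $\rho w\le\tilde w\le w/\rho$. Hence $(\rho+1/\rho)w_t\tilde w_t\ge w_t^2+\tilde w_t^2$ for each $t$. Since $\beta\ge1/\rho$, we obtain $c_k\ge0$.

Each inner product is multiplied by $r$ from one job to the next. Thus $d_k=c_k/(1-r)$, and the left side of (7) is $\langle u,w+g\rangle-\frac r{1-r}\langle g,w+g\rangle$. These are equal by (10). The support of $g$ is infinite because $2/\rho>3-r$.

(c) Take $p_k=g_{<t}$. Then all $c_k$ vanish, and (7) is the hypothesis. ∎

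### C. The Bounds for Prompt Schedules and Their Slowdowns

**Theorem 1** (The Bounds on the Optimal Rate). Let $S$ be any slowdown of $P=P(\tau_1,\dots,\tau_N)$. Define $\underline\theta$ and $\overline\theta$ by
$$
\sum_i\lambda_i\tilde\Phi(\underline\theta\tau_i)=\sigma=\sum_i\lambda_i\Phi(\overline\theta\tau_i).
$$

(i) If $\phi>0$, then $\Lambda(P)\ge\underline\theta$ and $\Lambda(S)\le\overline\theta$.

(ii) If $\phi=0$, then $\Lambda(S)\le\Lambda(P)=x_1/\min_i\tau_i$.

*Proof:* (i) For $0<\theta<\underline\theta$, give the job $[a,b)$ of $P$ the levels $B=e^{2\theta a}$ and $A=e^{2\theta b}$, and let $\nu_t=e^{2\theta t}$. Then (3) and Lemma 1 give $\Lambda(P)\ge\theta$. For $\theta>\overline\theta$, Lemmas 2 and 3(a), with $w_t=e^{-\theta t}$ and $g_i=\Phi(\theta\tau_i)w$, give $\Lambda(S)\le\theta$.

(ii) Let $\tau=\min_i\tau_i$. For $\theta>x_1/\tau$, the same argument with the common vector $g_i=\Phi(\theta\tau)w$ gives $\Lambda(S)\le\theta$, including for $S=P$. Conversely, the fastest client has minimizer $w^*$. Apply Lemma 1 to that client alone, with $A/B=e^{2x}$, $\nu_t=\sqrt{AB}$ and $x\uparrow x_1$. ∎

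Since $P$ is a slowdown of itself, part (i) places $\Lambda(P)$ between the two roots. Neither root depends on $\phi$. Thus the slow clients limit the rate of every rule as soon as any heterogeneity is allowed.

## V. The Benefit of Additional Delays

### A. The Sharp Limit and Download Failures

The gap in Theorem 1 cannot be closed, because a prompt schedule can approach one end while one of its slowdowns approaches the other.

**Theorem 2** (The Maximal Benefit of Delays). Fix $\phi>0$ and $\kappa_s>1$, and put $q=1/\kappa_s$. Over all systems with this value of $\kappa_s$, and all slowdowns $S$ of their prompt schedules $P$,
$$
\sup\frac{\Lambda(S)}{\Lambda(P)}=\Gamma(\kappa_s):=\frac{2\log(1-\sqrt q)}{\log\big(1+q-\sqrt{q^2+3q}\big)} .
$$
The function $\Gamma$ decreases from $2$, as $\kappa_s\to1$, to $2/\sqrt3$, as $\kappa_s\to\infty$. The supremum is approached with two clients, where $S$ differs from $P$ only by download failures of the slower client.

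*Proof:* *Properties of $\Gamma$.* Put $x_*=\tilde\Phi^{-1}(\sigma_s)$ and $y_*=\Phi^{-1}(\sigma_s)$. Solving (1) gives $\Gamma=y_*/x_*$. Let $\psi=\Phi^{-1}\circ\tilde\Phi$ and $\zeta=\sqrt{1+2e^{-2x}}\in(1,\sqrt3)$. By (1),
$$
e^{-\psi(x)}=\frac{(\zeta-1)(\zeta+3)}{2\zeta},\qquad
\psi'(x)=\frac{(\zeta^2+3)(\zeta+1)}{\zeta^2(\zeta+3)} .
$$
The logarithmic derivative of the last expression in $\zeta$ is
$$
\frac2{(\zeta+1)(\zeta+3)}-\frac6{\zeta(\zeta^2+3)}\le\frac14-\frac1{\sqrt3}<0 .
$$
So $\psi'$ increases in $x$ from $2/\sqrt3$ to $2$. Since $\psi(0+)=0$, so does $\psi(x)/x$. This proves the stated behavior of $\Gamma$.

*No slowdown gains more than $\Gamma$.* The term of the slowest client in the equation for $\underline\theta$ is at most $\sigma$. Hence $\underline\theta\tau_i\le x_*$ for every $i$, and therefore $\psi(\underline\theta\tau_i)\le\Gamma\underline\theta\tau_i$. It follows that $\sum_i\lambda_i\Phi(\Gamma\underline\theta\tau_i)\ge\sigma$. So $\overline\theta\le\Gamma\underline\theta$, and Theorem 1 applies.

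*A system in which every prompt rule is slow.* Fix $x>x_*$ and $0<y<y_*$. Take $P=P(1,n)$ with $n\ge2$ and weights $(1-\lambda,\lambda)$. Choose $\kappa$ so that $\sigma=\lambda\sigma_s$.

With $\rho=e^{-x}$, let $w_0=1$ and $w_{kn-1}=w_{kn}=\rho^k$ for $k\ge1$, and let all other coordinates vanish. On each slow job, only the first and last coordinates of $w$ are nonzero, and their ratio is $\rho$. By Lemma 3(b), the vector $g_2$ given by (9) is admissible. On the pair $(kn-1,kn)$ it equals
$$
\rho^k\big(\tilde\Phi(x)+\Delta,\ \tilde\Phi(x)-\Delta\big),\qquad\Delta=\frac{1/r-1}{4-r}.
$$
Put $\eta=\frac12(\tilde\Phi(x)-\sigma_s)>0$, $\epsilon=\lambda/(1-\lambda)$ and $g_1=\epsilon\big((\sigma_s+\eta)w-g_2\big)$. Then
$$
(1-\lambda)g_1+\lambda g_2=(\sigma+\lambda\eta)w .
$$
On the $k$-th pair, $g_1=-\epsilon\rho^k(\eta+\Delta,\eta-\Delta)$. This pair contributes
$$
2\epsilon\rho^{2k}\big(\epsilon(\eta^2+\Delta^2)-\eta\big)
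$$
to $\langle g_1,w+g_1\rangle$. Fix $\lambda$, independently of $n$, so small that this is negative.

A tail that starts at a time not divisible by $n$ consists of whole pairs and zeros. Every fast job has such a time as an endpoint. So $g_1$ is admissible by Lemma 3(c), and Lemma 2 gives
$$
\Lambda(P)\le x/n. \tag{11}
$$

*The same system with download failures.* Choose an integer $K\ge1$ with $\Phi(y/K)\le\frac\lambda2\Phi(y)$. In $S$, the slow client is idle for $K$ iterations after each upload. The rule uses only those fast jobs that lie in these gaps, and treats the fast client as idle otherwise.

During slow job $k\ge0$, use the slow levels $B=e^{(2k-1)y}$ and $A=e^{(2k+1)y}$. Let both $\nu_t$ and the fast level equal $e^{2ky}$. By (2) and (3), the total cost is $\lambda\Phi(y)$.

In the following gap, each fast job multiplies the fast level by $e^{2y/K}$, and $\nu_t$ is the geometric mean of its two levels. The fast client costs $\Phi(y/K)$. The slow level is within a factor $e^y$ of $\nu_t$, so the slow client costs at most $(e^y+e^{-y}-2)/4\le\Phi(y)/2$.

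The total cost is therefore always at most $\lambda\Phi(y)<\sigma$, and Lemma 1 gives $\Lambda(S)\ge y/(n+K)$. Together with (11),
$$
\frac{\Lambda(S)}{\Lambda(P)}\ge\frac yx\cdot\frac n{n+K}.
$$
As $K$ does not depend on $n$, we can let $n\to\infty$, and then $x\downarrow x_*$ and $y\uparrow y_*$. ∎

In this example, the prompt protocol fixes the next point of the slow client before the fast client can respond to the gradient that has just arrived. A short outage gives it time to respond. Theorem 2 shows that no aggregation rule can make up for the missing response.

### B. The Benefit of Slow Computing

The next examples have no download failures. Say that one job *precedes* another if it ends no later than the other starts.

**Lemma 4** (Simulation). Suppose an injection from the jobs of $S$ to those of $S'$ preserves clients and precedence, and maps each job ending at $b$ to one ending by $\gamma b+O(1)$. Then $\Lambda(S)\le\gamma\Lambda(S')$.

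*Proof:* The point sent in a job depends only on the random seed and on the answers to preceding jobs. So any rule for $S$ can be run on the image jobs. Hence $\mathcal E_{T'}(S')\le\mathcal E_T(S)$ whenever $T'\ge\gamma T+O(1)$. ∎

In the *staggered schedule* $S_N$, job $m\ge0$ is $[m,m+N)$ and belongs to client $1+(m\bmod N)$. Define
$$
\Phi_N(x)=\frac{\frac2N\sum_{j=0}^{N-1}e^{(2j+1)x/N}-3+e^{-2x}}{4-e^{-2x}},
$$
so that $\Phi_1=\Phi$. The numerator of $1+\Phi_N$ is log-convex, with logarithmic derivative $2/3$ at zero. The logarithmic derivative of the denominator is below $2/3$ for $x>0$. So $\Phi_N$ increases from $0$ to $\infty$, and we put $x_N=\Phi_N^{-1}(\sigma)$.

**Theorem 3** (A Faster Client Lowers the Optimal Rate). Let $\phi>0$ and let the weights be equal.

(i) $\Lambda(P(n,\dots,n))=x_1/n$ and $\Lambda(S_N)=x_N/N$. The ratio $x_1/x_N$ tends to $2-1/N$ as $\kappa\to1$, and to $\frac13\sqrt{10-N^{-2}}$ as $\kappa\to\infty$.

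(ii) For two clients and $n\ge2$,
$$
\frac{x_2}n\le\Lambda(P(n-1,n))\le\frac{x_2}{n-1}.
$$

(iii) For every $\kappa>1$, $x_1/x_2>\sqrt{13/12}$. Consequently, $\Lambda(P(n-1,n))<\Lambda(P(n,n))$ for all $n\ge26$.

*Proof:* (i) The first identity is the known synchronous rate [8], [10]. It also follows from Theorem 1(i) and from Lemma 1 with $\nu_t=\sqrt{AB}$.

In $S_N$, the ages $j=t-m$ of the current jobs are $0,\dots,N-1$ at every time $t\ge N-1$. For $0<x<x_N$, give job $m$ the levels $B=e^{2xm/N}$ and $A=e^{2x}B$, and let $\nu_t=e^{x(2t+1)/N}$. Averaging (2) over the ages gives $\Phi_N(x)<\sigma$. So $\Lambda(S_N)\ge x/N$ by Lemma 1.

For $x>x_N$, let $w_t=e^{-xt/N}$ and
$$
(g_i)_t=\frac{2e^{(2j+1)x/N}-3+e^{-2x}}{4-e^{-2x}}\,w_t,\qquad j=(t-i+1)\bmod N .
$$
This is (9) with $\rho=e^{-x}$, and $\tilde w\ge\rho w$ holds. The average of the $g_i$ is $\Phi_N(x)w$, so Lemmas 2 and 3(b) give $\Lambda(S_N)\le x/N$.

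The two limits follow from $\log\Phi_N(x)\sim(2-1/N)x$ as $x\to\infty$ and $\Phi_N(x)\sim(10-N^{-2})x^2/9$ as $x\to0$.

(ii) The schedule $P(n-1,n)$ has period $n(n-1)$. Number the jobs of a period $0,\dots,2n-2$ by starting time, with the fast client first. The two clients alternate, jobs $m$ and $m+1$ overlap, and job $m$ ends when job $m+2$ starts. So $m$ precedes $m'$ exactly when $m'\ge m+2$, as in $S_2$.

Map job $m$ of period $l\ge0$ to job $2nl+m$ of $S_2$. Lemma 4 with $\gamma=2/(n-1)$ gives the upper bound. Conversely, map job $(2n-2)l+m$ of $S_2$, where $0\le m\le2n-3$, to job $m$ of period $l$. Lemma 4 with $\gamma=n/2$ gives the lower bound.

(iii) Let $c=\sqrt{13/12}$, and let $F(x)$ be the numerator of $\Phi_2(x)$ minus that of $\Phi_1(cx)$. Then $F(0)=F'(0)=0$ and
$$
F''(x)=\tfrac14e^{x/2}+\tfrac94e^{3x/2}+4e^{-2x}-\tfrac{13}6e^{cx}-\tfrac{13}3e^{-2cx}.
$$
By convexity, the first two terms sum to at least $\frac52e^{7x/5}$, which exceeds $\frac{13}6e^{cx}+\frac13$ for $x>0$. Hence $F''>0$ and $F>0$. Since $\Phi_1(cx)$ also has the larger denominator, $\Phi_1(cx)<\Phi_2(x)$. Taking $x=x_2$ gives $cx_2<x_1$. Finally, $n/(n-1)\le26/25<c$ for $n\ge26$. ∎

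### C. The Comparison Between the Causes of Delay

Download failures and slow computing can thus both raise the optimal rate. In each example, the rule for the slower system needs to send only one point per iteration: it either uses one client at a time or runs the triple momentum method on $f$. Both effects therefore persist when the center must broadcast a single model, as in [1]. Client-specific points are used in Theorem 2 only to bound the benefit from above.

The upload failures simulated in [1] behave differently. There, a job runs from one successful upload time to the next, and these times form a Bernoulli process. Lowering a success probability amounts to deleting some of these times. Each resulting job contains an original job, so Lemma 4 with $\gamma=1$ shows that the optimal rate cannot increase on any coupled realization. The anomaly seen in those simulations is therefore not shared by the optimal rule.

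## VI. Numerical Results

Table II evaluates the formulas above; no training experiment is involved. The first row is the maximal benefit of arbitrary delays. The second is the limit of $\Lambda(P(n,n))/\Lambda(P(n-1,n))$ as $n\to\infty$.

**Table II: The Factor by Which Delays Raise the Optimal Rate**

| Argument | $\to1$ | $1.1$ | $2$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\Gamma$, as a function of $\kappa_s$ | $2$ | 1.64 | 1.42 | 1.25 | 1.18 | $2/\sqrt3$ |
| $x_1/x_2$, as a function of $\kappa$ | $3/2$ | 1.25 | 1.14 | 1.07 | 1.05 | $\sqrt{13/12}$ |

## VII. Conclusion

This paper examined whether better aggregation can ensure that shorter delays always help in AFL. With constant round-trip times, it can when the clients share a minimizer. Under any positive heterogeneity bound, the optimal rate itself is not monotone in the delays, and the supremum of the gain from additional delays is exactly $\Gamma(\kappa_s)$. The results concern worst-case, dimension-free rates with one exact gradient per job. The sharp constant for slow computing alone remains open, as do the extensions to stochastic gradients and multiple local steps.
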